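\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\CHI}{D_{\chi^2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\xt}{\xi^{\parallel}}
\newcommand{\xn}{\xi^{\perp}}

\title{Specialisation without a posterior expansion:\\ a short proof of the $DK/NT$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner trained on documents from a finite mixture of topics pays an excess loss until it has learnt those topics.
For $N$ documents of $T$ tokens, $D$ topics and a vocabulary of size $K$, Cagnetta and Christensen found the Bayes-optimal excess to be $D(K-1)/(2NT)+o(1/N)$.
Their derivation rests on the Clarke--Barron expansion of the mutual information, and hence on Laplace's method for the posterior integral.
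Here we prove the law directly, without approximating the posterior.
We split the sampling noise of the corpus into a part tangent to the model and a part normal to it.
Integration by parts shows that the corpus cannot predict the first, and the polynomial equations of the model show that it determines the second.
A comparison with the add-one estimator then gives the expected loss.
The only limit theorems needed are the central limit theorem and Fatou's lemma.
The proof applies to every prior with a density, and it also shows that a typical topic matrix follows the averaged law.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sequence models trained on a mixture of tasks can either infer the task from their context or specialise to the tasks they have seen.
\citet{cc2026} study this competition in a random topic model.
Their central theoretical result is the \emph{$DK/NT$ law}: the excess loss of the best possible learner is asymptotically half the number of parameters per training token.
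The law sets the corpus size at which specialisation occurs, and their transformer experiments follow it.

Their proof has three stages.
Tensor decompositions show that the model is generically identifiable and regular.
The theorem of \citet{clarke1994} is then invoked to expand the mutual information between topics and corpus as $\frac d2\log N+c+o(1)$, with $d=D(K-1)$.
Finally, a monotonicity argument extracts the increment of this expansion.
Most of the difficulty lies in the cited theorem, which requires posterior concentration, a Laplace approximation and control of the remainder in expectation.
Averaging over the topic prior is also delicate, since the prior gives mass to every neighbourhood of the degenerate matrices with two equal topics.
We show that the law can be reached without this machinery.

\paragraph{Our Contribution}
We work with the law of a document rather than with the topic matrix, and we never try to recover the topics. This gives:
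\begin{itemize}
  \item \textbf{A self-contained proof of the $DK/NT$ law.} Its analytic content is one integration by parts, Taylor's formula and one binomial sum (Section~\ref{sec:law}). It uses no likelihood maximiser, posterior concentration, mutual information or tensor uniqueness theorem, and it needs no separate estimate near degenerate topic matrices.
  \item \textbf{Weaker hypotheses.} The Fisher information need only be nonsingular at one point, and the prior may have any density. We reprove the sufficient condition on $(D,K,T)$ of \citet{cc2026} by exhibiting one such point (Section~\ref{sec:law}).
  \item \textbf{Typicality and short documents.} The same proof shows that the excess loss of a realised topic matrix concentrates around its average, and it identifies the leading coefficient for every $(D,K,T)$ (Section~\ref{sec:beyond}).
\end{itemize}

\subsection{Related work}\label{sec:related}

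\paragraph{Expansions of the Bayes risk.}
The closest work is \citet{cc2026}, to whom the law and its sufficient condition are due.
The general rate $d/(2N)$ is classical.
It appears in cumulative form in \citet{clarke1990,clarke1994}, and with higher-order corrections at a fixed regular parameter in \citet{hartigan1998} and \citet{aslan2006}.
Singular learning theory treats fixed degenerate parameters, including those of multinomial mixtures \citep{watanabe2022}.
These works expand an integral over the parameters, and obtain finer information than we do.
We seek only the leading term averaged over the prior, and exploit the fact that the model is polynomial on a finite sample space.

\paragraph{Integration by parts.}
Moving the derivative in the score onto the prior is the device behind the van Trees inequality \citep{vantrees1968,gill1995}.
\citet{young2026} uses an auxiliary function to accommodate priors that do not vanish at the boundary.
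The device usually yields a lower bound, whereas here it identifies a component of the posterior mean.
The irrelevance of the shape of the prior density has an analogue in Gaussian channels \citep{wu2011}.

\paragraph{Chi-square theory and the add-one estimator.}
The split of multinomial noise into fitted and residual parts goes back to \citet{fisher1924}.
Reading the residual off the linearised equations of the model is the idea of \citet{neyman1949}.
The chi-square risk bound for the add-one estimator is known \citep[see][]{kamath2015,louati2025}, and applying Fatou's lemma to complementary terms is the argument of \citet{pratt1960}.
Our contribution is to combine these ideas into a proof of the law, and we derive each in the form needed.

\section{Data model and Bayesian learner}\label{sec:model}

\paragraph{Random topic model.}
Fix $K\geq2$ and $D,T\geq1$.
A topic matrix $P=[\mathbf p_1,\dots,\mathbf p_D]$ lists $D$ probability vectors on $\{1,\dots,K\}$.
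We use the $d:=D(K-1)$ entries $p_z(a)$ with $a<K$ as coordinates, so that the matrices with positive entries form an open set $\Theta\subset\R^d$.
A document is an element of $\Y:=\{1,\dots,K\}^T$, a set of size $M:=K^T$, and its law is
\begin{align}\label{eq:model}
  Q_P(y):=\frac1D\sum_{z=1}^D\prod_{s=1}^T p_z(y_s),\qquad y\in\Y.
\end{align}
These $M$ polynomials in $P$ have degree at most $T$, sum to one and are positive on $\Theta$.
Let $J=J(P)$ be their $M\times d$ Jacobian matrix.

The matrix $P$ is drawn from a density $\mu$ on $\Theta$.
The independent $\mathrm{Dir}_K(\mathbf 1)$ topics of \citet{cc2026} correspond to constant $\mu$.
Given $P$, the corpus $\C_N=(Y_1,\dots,Y_N)$ and the test document $X_{1:T}$ are independent draws from $Q:=Q_P$.
Throughout, $\E$ averages over both $P$ and the documents, and $\op$ denotes convergence to zero in probability under their joint law as $N\to\infty$.

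\paragraph{Learning curve.}
The specialised predictor $\mathbf q_t$ is the law of $X_{t+1}$ given $(X_{\leq t},P)$.
The Bayesian learner $\hat{\mathbf q}_t$ is its posterior mean, that is, the law of $X_{t+1}$ given $(X_{\leq t},\C_N)$.
The learning curve is the difference of their expected log losses,
\begin{align}
  \varepsilon_t(N):=\E\log\frac{q_t(X_{t+1}\mid X_{\leq t})}{\hat q_t(X_{t+1}\mid X_{\leq t})}.
\end{align}
Over $t=0,\dots,T-1$, the numerators multiply to the probability of $X_{1:T}$ given $P$, and the denominators to its probability given $\C_N$. Hence
\begin{align}\label{eq:reduction}
  \sum_{t=0}^{T-1}\varepsilon_t(N)=\E\,\KL(Q\Vert\hat Q),\qquad \hat Q:=\E[Q\mid\C_N].
\end{align}

\section{Learning curve of specialisation}\label{sec:law}

\paragraph{The $DK/NT$ law.}
\emph{Suppose that $J$ has rank $d$ at some point of $\R^d$. Then, for every prior density $\mu$, as $N\to\infty$ at fixed $D$, $K$ and $T$,}
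\begin{align}\label{eq:law}
  \frac1T\sum_{t=0}^{T-1}\varepsilon_t(N)=\frac{D(K-1)}{2NT}+o\!\left(N^{-1}\right).
\end{align}
\emph{The rank hypothesis holds whenever, for some integer $m\geq0$,}
\begin{align}\label{eq:condition}
  D\leq\binom{K+m-1}{m}\qquad\text{\emph{and}}\qquad T\geq2m+1.
\end{align}

With $\Lambda:=\operatorname{diag}(Q)$, the Fisher information of a document is $\mathsf I:=J^\top\Lambda^{-1}J$.
Our hypothesis is therefore implied by those of \citet{cc2026}, who assume $\mathsf I\succ0$ together with identifiability and a positive continuous prior.
Condition \eqref{eq:condition} is exactly theirs, and Appendix~\ref{app:algebra} proves its sufficiency.
A nonzero polynomial vanishes only on a null set, so under the hypothesis $J$ has rank $d$ on an open set $U\subset\Theta$ of full measure.
The proof of \eqref{eq:law} has three steps.

\paragraph{Splitting the sampling noise.}
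Let $F(y)$ be the fraction of training documents equal to $y$, and set $\xi:=\sqrt N(F-Q)$.
Equip $\R^{\Y}$ with the inner product $\langle u,v\rangle_Q:=u^\top\Lambda^{-1}v$.
We split $\xi$ into its orthogonal projection on the columns of $J$ and a remainder,
\begin{align}\label{eq:split}
  \xt:=J\,\mathsf I^{-1}J^\top\Lambda^{-1}\xi,\qquad \xn:=\xi-\xt.
\end{align}
Both $\xi$ and the columns of $J$ lie in the $(M-1)$-dimensional space of vectors with zero sum.
Given $P$, the vector $\xi$ is centred with covariance $\Lambda-QQ^\top$, so $\E[\langle u,\xi\rangle_Q\langle v,\xi\rangle_Q\mid P]=\langle u,v\rangle_Q$ for all $u,v$ in that space.
In other words, the noise is isotropic. This fact and the central limit theorem give
\begin{align}\label{eq:clt}
  \E\big[\|\xt\|_Q^2\,\big|\,P\big]=d,\qquad
  \E\big[\|\xn\|_Q^2\,\big|\,P\big]=M-1-d,\qquad
  \big(\|\xt\|_Q^2,\|\xn\|_Q^2\big)\Rightarrow\big(\chi^2_d,\chi^2_{M-1-d}\big),
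\end{align}
with independent chi-square limits.
The convergence holds for each $P\in U$, hence also under the joint law.

\paragraph{What the corpus reveals.}
The corpus cannot predict the tangent noise, which looks like a change of $P$.
It does determine the normal noise, which is the amount by which $F$ violates the equations of the model.
Precisely (Appendix~\ref{app:noise}),
\begin{align}
  \E[\xt\mid\C_N]&\longrightarrow0\quad\text{in }L^1,\label{eq:tangent}\\
  \E[\xn\mid\C_N]-\xn&\longrightarrow0\quad\text{in }L^1.\label{eq:normal}
\end{align}
Since $\E[\xi\mid\C_N]=\sqrt N(F-\hat Q)$, the error of the Bayesian learner is the tangent noise:
\begin{align}\label{eq:error}
  \sqrt N(\hat Q-Q)=\xi-\E[\xi\mid\C_N]=\xt+\op.
\end{align}

\paragraph{From the error to the loss.}
By \eqref{eq:error}, the scaled loss $N\KL(Q\Vert\hat Q)$ converges in law to $\frac12\chi^2_d$, which has mean $d/2$.
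It remains to exclude a contribution from rare corpora or nearly degenerate topics.
Appendix~\ref{app:loss} finds a second nonnegative variable, whose limit has mean $M-1-d/2$, such that the two expectations add up to at most $M-1$ for every $N$.
By Fatou's lemma, neither expectation is asymptotically below the mean of its limit, so neither can be above it.
This gives \eqref{eq:law}.

\section{How far does the law extend?}\label{sec:beyond}

The two statements below are proved in Appendix~\ref{app:beyond}. Neither is needed for \eqref{eq:law}.

\paragraph{Typical topic matrices.}
An experiment draws a single $P$, whose excess loss per document is $e_N(P):=\E[\KL(Q\Vert\hat Q)\mid P]$.
To compare theory with experiment, \citet{cc2026} assume that this quantity is close to its average.
Under the rank hypothesis, the assumption is asymptotically correct:
\begin{align}\label{eq:typical}
  \E\,\big|N e_N(P)-d/2\big|\longrightarrow0.
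\end{align}

\paragraph{Short documents.}
For arbitrary $(D,K,T)$, let $d_\star$ be the largest rank attained by $J$. Then, for every prior density,
\begin{align}\label{eq:general}
  \frac1T\sum_{t=0}^{T-1}\varepsilon_t(N)=\frac{d_\star}{2NT}+o\!\left(N^{-1}\right).
\end{align}
The rank hypothesis is thus necessary as well as sufficient for \eqref{eq:law}.
For example, at $T=1$ the law $Q_P$ is the mean topic, and $d_\star=K-1$ for every $D$.

\section{Conclusions}

The Bayesian learner removes the sampling noise in every direction that the model forbids and retains it in the $D(K-1)$ directions that the model allows.
Each retained direction costs $1/(2N)$ nats per document, and these costs add up to the $DK/NT$ law.

Like the original law, our result concerns fixed $D$, $K$ and $T$ and gives no rate for the remainder.
We do not treat the separate fixed-position statement of \citet{cc2026}, in which $t$ and $T$ grow with $N$.
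Apart from the verification of \eqref{eq:condition}, the proof uses only that document probabilities are positive polynomials in the parameters.
It therefore applies equally to mixtures of Markov chains and to hidden Markov models, where finding the coefficient reduces to computing a Jacobian rank.

\subsection*{AI use statement}
The proofs and the text were produced by an AI system. They have not been formally verified.

\subsection*{Reproducibility statement}
Sections~\ref{sec:model}--\ref{sec:law} and Appendices~\ref{app:algebra}--\ref{app:loss} contain the whole proof of the law and of its sufficient condition.
They assume no result of \citet{cc2026} and rely on no numerical computation.

\appendix

\section{The algebra of the model}\label{app:algebra}

Here we check that \eqref{eq:condition} implies the rank hypothesis, and we construct the equations of the model.

\paragraph{A point of full rank.}
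Assume \eqref{eq:condition}.
For $m\geq1$, choose $D$ distinct vectors $\mathbf n_1,\dots,\mathbf n_D$ among the $\binom{K+m-1}{m}$ vectors of $K$ nonnegative integers with sum $m$.
Put $\mathbf p_z^0:=\mathbf n_z/m$, and take the usual Lagrange polynomials on the simplex,
\begin{align}
  \ell_z(\mathbf p):=\prod_{a=1}^K\binom{m\,p(a)}{n_z(a)}.
\end{align}
They have degree $m$ and satisfy $\ell_z(\mathbf p^0_w)=\delta_{zw}$, because for $w\neq z$ some $a$ has $n_w(a)<n_z(a)$.
For $m=0$ we have $D=1$, and we take any $\mathbf p_1^0$ and $\ell_1=1$.

For every polynomial $f$ of degree at most $T$, the average $\frac1D\sum_w f(\mathbf p_w)$ is a linear function of $Q_P$.
Indeed, for a monomial it is the sum of $Q_P(y)$ over the documents with a given prefix.
Apply this to
\begin{align}
  f(\mathbf p)=\ell_z(\mathbf p)^2\,\big(p(a)-p_z^0(a)\big),
\end{align}
which has degree at most $2m+1\leq T$.
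The differential of the average at $P^0$ is $\delta P\mapsto\delta p_z(a)/D$.
Thus $J(P^0)\,\delta P=0$ forces $\delta p_z(a)=0$ for all $z$ and $a$, and $J(P^0)$ has rank $d$.
The square $\ell_z^2$ is an explicit form of the double contraction in Appendix~D of \citet{cc2026}.

\paragraph{The equations of the model.}
\emph{Under the rank hypothesis, there is a polynomial map $g:\R^{\Y}\to\R^{M-d}$, with Jacobian $G$, such that}
\begin{align}\label{eq:equations}
  g(Q_P)=0\ \text{ for all }P,\qquad \operatorname{rank}G(Q_P)=M-d\ \text{ for almost all }P.
\end{align}
Choose a set $S$ of $d$ documents whose rows of $J$ have a determinant that is not identically zero, and fix $y\notin S$.
There are $\binom{k+d+1}{d+1}$ monomials of degree at most $k$ in the $d+1$ quantities $Q_P(s)$, $s\in S\cup\{y\}$.
As polynomials in $P$, they lie in a space of dimension $\binom{kT+d}{d}$, which is smaller for large $k$.
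Hence some nonzero polynomial $g_y$ in these $d+1$ quantities vanishes for all $P$.
Choose one of least degree.

By the inverse function theorem, the values of $(Q_P(s))_{s\in S}$ fill an open set, so $g_y$ must involve the variable indexed by $y$.
Its derivative $\partial_y g_y$ in that variable is then nonzero and of lower degree.
By minimality, $\partial_yg_y(Q_P)$ is a nonzero polynomial in $P$, so it is nonzero almost everywhere.
Take $g:=(g_y)_{y\notin S}$.
The columns of $G$ outside $S$ form a diagonal matrix with entries $\partial_yg_y$, which proves \eqref{eq:equations}.

\section{The sampling noise}\label{app:noise}

We now prove the two limits of Section~\ref{sec:law}.
Write $|\cdot|$ for the Euclidean norm.
Since $|v|\leq\|v\|_Q$, \eqref{eq:clt} bounds both $\E[\,|\xt|\mid P]$ and $\E[\,|\xn|\mid P]$ by $\sqrt M$, uniformly on $U$.

\paragraph{The tangent part.}
Fix $y\in\Y$.
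Let $h=h(\C_N)$ be the sign of $\E[\xt(y)\mid\C_N]$, and let
\[
  u(P):=\E[h\mid P]=\sum_{y_1,\dots,y_N\in\Y}h(y_1,\dots,y_N)\prod_{n=1}^NQ_P(y_n).
\]
This is a polynomial with $|u|\leq1$ on $\Theta$.
As $J^\top\Lambda^{-1}Q=J^\top\mathbf 1=0$, the score of the corpus is
\[
  \nabla_P\log\prod_nQ_P(Y_n)=NJ^\top\Lambda^{-1}F=\sqrt N\,J^\top\Lambda^{-1}\xi .
\]
Hence $\nabla u=\sqrt N\,\E[hJ^\top\Lambda^{-1}\xi\mid P]$.
Let $b(P)$ be row $y$ of $J\,\mathsf I^{-1}$, which is smooth on $U$ and independent of $N$.
By \eqref{eq:split},
\begin{align}\label{eq:score}
  \E[h\,\xt(y)\mid P]=N^{-1/2}\,b\cdot\nabla u .
\end{align}
Take any $\phi\in C_c^\infty(U)$, and integrate \eqref{eq:score} against $\mu=(\mu-\phi)+\phi$.
Using the bound $\sqrt M$ for the first term and integrating the second by parts, we obtain
\begin{align}
  \E\,\big|\E[\xt(y)\mid\C_N]\big|=\E[h\,\xt(y)]
  \leq\sqrt M\int_U|\mu-\phi|+\frac1{\sqrt N}\int_U|\operatorname{div}(\phi\, b)| .
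\end{align}
The last term vanishes as $N\to\infty$.
The other is arbitrarily small, since $C_c^\infty(U)$ is dense in $L^1(U)$.
This proves \eqref{eq:tangent}.

\paragraph{The normal part.}
Let $V\subset\R^{\Y}$ be the open set of positive vectors $q$ at which $G(q)$ has rank $M-d$.
By \eqref{eq:equations}, $Q\in V$ almost surely.
On $V$, define the smooth matrix function
\[
  B(q):=\operatorname{diag}(q)\,G(q)^\top\big(G(q)\operatorname{diag}(q)\,G(q)^\top\big)^{-1}.
\]
At $q=Q$, differentiating $g(Q_P)=0$ gives $GJ=0$.
It follows that $G\xt=0$, and that the $M-d$ independent columns of $\Lambda G^\top$ span the $\langle\cdot,\cdot\rangle_Q$-orthogonal complement of the columns of $J$.
So $\xn=\Lambda G^\top w$ for some $w$, and therefore $BG\xi=\xn$.

Take $\rho\in C_c^\infty(V)$ with $0\leq\rho\leq1$, and let $\psi:=\rho Bg$, extended by zero to $\R^{\Y}$.
Since $g(Q)=0$, we have $\psi(Q)=0$, and the derivative of $\psi$ at $Q$ is $\rho BG$.
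The second derivatives of $\psi$ are bounded, so Taylor's formula at $F=Q+\xi/\sqrt N$ gives
\begin{align}
  \big|\sqrt N\,\psi(F)-\rho(Q)\,\xn\big|\leq c_\rho\,|\xi|^2/\sqrt N,
\end{align}
with $c_\rho$ independent of $N$ and $P$.
Now $\psi(F)$ is a function of the corpus, and conditional expectation contracts $L^1$. Hence
\begin{align}
  \E\,\big|\xn-\E[\xn\mid\C_N]\big|
  \leq2\,\E\,\big|\xn-\sqrt N\,\psi(F)\big|
  \leq2\sqrt M\;\E[1-\rho(Q)]+\frac{2c_\rho M}{\sqrt N}.
\end{align}
Letting $N\to\infty$ and then $\rho\uparrow1$ on $V$ proves \eqref{eq:normal}.

\section{The expected loss}\label{app:loss}

It remains to deduce \eqref{eq:law} from \eqref{eq:error}.
For positive probability vectors, write $\CHI(u\Vert v):=\sum_y(u(y)-v(y))^2/v(y)=\sum_yu(y)^2/v(y)-1$.
The inequality $\log x\leq x-1$ gives $\KL\leq\CHI$.

\paragraph{The add-one bound.}
Let $R:=(NF+\mathbf 1)/(N+M)$ be the add-one estimator on whole documents.
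For $Z\sim\mathrm{Bin}(N,q)$,
\[
  \E\frac1{Z+1}=\frac1{(N+1)q}\sum_{k=0}^N\binom{N+1}{k+1}q^{k+1}(1-q)^{N-k}\leq\frac1{(N+1)q}.
\]
Applying this to each count $NF(y)$ given $P$ yields
\begin{align}\label{eq:addone}
  \E\,\CHI(Q\Vert R)\leq\frac{N+M}{N+1}-1=\frac{M-1}{N+1}.
\end{align}
Moreover, $\hat Q$ and $R$ are functions of the corpus, so conditioning on $\C_N$ gives
\begin{align}\label{eq:pythagoras}
  \E\,\KL(Q\Vert R)-\E\,\KL(Q\Vert\hat Q)=\E\sum_yQ(y)\log\frac{\hat Q(y)}{R(y)}=\E\,\KL(\hat Q\Vert R).
\end{align}
All these terms are finite, because $\hat Q$ and $R$ are positive and take finitely many values.
Define the nonnegative variables
\[
  A_N:=N\KL(Q\Vert\hat Q),\qquad
  A'_N:=N\big[\CHI(Q\Vert R)-\KL(Q\Vert R)\big]+N\KL(\hat Q\Vert R).
\]
By \eqref{eq:pythagoras} and \eqref{eq:addone},
\begin{align}\label{eq:budget}
  \E A_N+\E A'_N=N\,\E\,\CHI(Q\Vert R)\leq M-1.
\end{align}

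\paragraph{Passing to the limit.}
Each entry of $R-F$ is at most $M/N$ in absolute value.
Together with \eqref{eq:error}, this gives
\[
  \sqrt N(\hat Q-Q)=\xt+\op,\qquad \sqrt N(R-Q)=\xi+\op,\qquad \sqrt N(R-\hat Q)=\xn+\op,
\]
and all three are bounded in probability by \eqref{eq:clt}.
Taylor's formula for $x\log x$ gives $\KL(u\Vert v)=\sum_y(u(y)-v(y))^2/(2w(y))$, with $w(y)$ between $u(y)$ and $v(y)$.
The vector $Q$ is positive and does not depend on $N$, so $\hat Q(y)/Q(y)$ and $R(y)/Q(y)$ tend to one in probability.
We may therefore replace $w$ and $R$ by $Q$ in the denominators, and \eqref{eq:clt} yields
\begin{align}
  A_N&=\tfrac12\|\xt\|_Q^2+\op\ \Rightarrow\ \tfrac12\chi^2_d,\label{eq:A}\\
  A'_N&=\tfrac12\|\xi\|_Q^2+\tfrac12\|\xn\|_Q^2+\op\ \Rightarrow\ \tfrac12\chi^2_d+\chi^2_{M-1-d}.
\end{align}
Fatou's lemma for convergence in law gives $\liminf\E A_N\geq d/2$ and $\liminf\E A'_N\geq M-1-d/2$.
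By \eqref{eq:budget}, the second inequality implies $\limsup\E A_N\leq d/2$.
Thus $\E A_N\to d/2$, which by \eqref{eq:reduction} is the law \eqref{eq:law}.\hfill$\square$

\section{Extensions}\label{app:beyond}

Both statements of Section~\ref{sec:beyond} follow from the preceding argument.

\paragraph{Typical topic matrices.}
Nonnegative variables that converge in law, and whose means converge to the finite mean of the limit, are uniformly integrable \citep[Theorem~3.6]{billingsley1999}.
This applies to both $A_N$ and $\frac12\|\xt\|_Q^2$.
Their difference tends to zero in probability by \eqref{eq:A}, hence also in $L^1$.
Their conditional means given $P$ are $Ne_N(P)$ and $d/2$, which proves \eqref{eq:typical}.

\paragraph{Short documents.}
Choose a $d_\star\times d_\star$ minor of $J$ that is not identically zero.
Let $S$ be its set of rows, and write $P=(\theta,\eta)$, where $\theta$ collects the coordinates corresponding to its columns.
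Let $U\subset\Theta$ be the open set of full measure where the minor is nonzero, and fix $P^0=(\theta^0,\eta^0)\in U$.
Near $P^0$, the vector $x:=(Q_P(s))_{s\in S}$ and $\eta$ form a chart onto a box.
In this chart $\partial Q/\partial\eta=0$, since otherwise the rank would exceed $d_\star$.
Every $P$ near $P^0$ therefore has the same law $Q_P$ as some point of the slice $\eta=\eta^0$.

The slice has $d_\star$ free variables.
For each $y\notin S$, the count in Appendix~\ref{app:algebra} gives a nonzero polynomial relation among the $Q_P(s)$, $s\in S\cup\{y\}$, valid on the slice.
The relation then holds near $P^0$, and hence for all $P$.
The least-degree argument now gives \eqref{eq:equations} with $d_\star$ in place of $d$.
Replace $J$ by $\partial Q/\partial\theta$ and $d$ by $d_\star$, and take gradients and divergences in $\theta$ only.
The proof in Section~\ref{sec:law} and Appendices~\ref{app:noise}--\ref{app:loss} then applies unchanged and gives \eqref{eq:general}.

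\end{document}
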